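# ListCert: Post-deployment Patch Robustness Certification without a Patch Budget via Shortest Label Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A post-deployment certificate tells a user that the label returned for a possibly patched input is benign. MRCert issues such certificates by masking, relative to a patch budget fixed in advance. We ask how far certificates from different budgets can disagree, and what can be guaranteed with no budget. With $n$ covering masks, one input can be certified for at most $(3/4+o(1))n^{2/3}$ different labels. We give ListCert, a budget-free defender that returns a ranked list of at most $(3^{5/3}/4+o(1))n^{2/3}$ labels. For every $t$ at once, the list contains the benign label after $t$ patches if the benign sample is consistent under $2t$ masks. Two more masks yield a post-deployment certificate. If every mask has a private pixel and there are enough classes, both constants are attained, and no defender can give the same guarantee with shorter lists. For sliding masks of any stride, we determine the optimal length up to a constant factor.

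## 1 Introduction

A patch attacker replaces the pixels in a small region of an image, for example with a printed sticker [Brown et al., 2017]. Masking-based certified recovery defends against this attack by comparing the predictions on masked copies of the input [Xiang et al., 2022; 2024]. Its certificates were first designed for benign test samples. MRCert [Zhou et al., 2026] extends them to inputs that may already be patched. It sorts inputs into types by their apparent number of patches and gives each type its own test.

However, these tests depend on a largest patch count $N$, which we call the *budget*. MRCert takes $N=2$, and its authors sketch a version for every $N$. An attacker can exceed any chosen budget, and distributed patches are a known threat [He et al., 2024]. A user might therefore try several budgets and trust whichever one issues a certificate. Two budgets can, however, certify different labels for the same input. **How many labels can be certified at once, and how much of this ambiguity is unavoidable?**

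To answer this, we study ListCert, a defender that matches the budget to each type and reports every label that passes. Counting budgets bounds the length of its list by $O(n)$ for $n$ masks. The true order turns out to be $n^{2/3}$.

We make three contributions. (1) We prove that ListCert recovers and certifies labels for all patch counts simultaneously. (2) For masks with private pixels, we prove that its rank guarantee is exactly optimal among all defenders, at every patch count. (3) We solve the resulting extremal set problem asymptotically, including the leading constant.

## 2 Preliminaries

We use the following notation.

- $x$: a benign sample; $\hat x$: an input sample
- $f:[0,1]^{w\times h}\to\mathcal Y$: the base classifier
- $\mathbb A^t(x)$: the samples that differ from $x$ only inside at most $t$ patch regions
- $[n]=\{1,\dots,n\}$: the indices of the masks
- $x_S$: the mutant of $x$ with the masks in $S\subseteq[n]$ applied

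### 2.1 Patch Attacks and Masks

A mask *hides* a set of pixels by setting them to zero. The mask set is *covering*: every patch region is hidden entirely by some mask. The *order* of $x_S$ is $|S|$. A sample $x$ is **$k$-consistent** if $f(x_S)=f(x)$ whenever $|S|\le k$.

Let $\nu$ be the largest number of pixels, each lying in some patch region, such that no mask hides two of them. Then $\nu\le n$. The masks have **private pixels** if each one hides an attackable pixel that no other mask hides. In this case $\nu=n$. An example is a regular grid of masks whose side is less than twice the stride.

### 2.2 Post-deployment Robustness Certificate

The relation $\hat x\in\mathbb A^r(x)$ is symmetric. A label returned throughout $\mathbb A^r(\hat x)$ is therefore also returned on any benign sample from which $\hat x$ arose by $r$ patches. This is the certificate of Yatsura et al. [2023]. We use its list version, in which the label must appear in the list returned on every sample of $\mathbb A^r(\hat x)$.

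### 2.3 Masking-Based Certified Recovery

For $N\ge1$, we write **MRCert-$N$** for the following defender.

- It returns $y$ if some $T$ with $|T|\le N$ satisfies $f(\hat x_{T\cup V})=y$ for all $|V|\le N$. Otherwise it returns $f(\hat x)$.
- It certifies $y$ if some $T$ with $|T|\le N-1$ satisfies $f(\hat x_{T\cup V})=y$ for all $|V|\le N+1$.

The label is well defined because two qualifying sets $T,T'$ share the mutant $\hat x_{T\cup T'}$. For $N=2$, this is MRCert with the certificate in Theorem 1 of Zhou et al. [2026]. Other budgets follow the extension in their appendix.

## 3 Motivation and Challenges

*Large budgets cost accuracy.* MRCert-$N$ asks for $(N+1)$-consistency to certify an input of the benign type. On ImageNet with 16-pixel patches, Zhou et al. [2026] report a certified accuracy of 63.5% with two masks and 57.8% with three. It would be preferable for each sample to use the budget that suits it.

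*Budgets cannot simply be combined.* The shared mutant of §2.3 need not be tested by both defenders when their budgets differ.

**Property 1 (Contradictory certificates).** *If $\nu\ge4$ and $|\mathcal Y|\ge2$, there are $f$ and $\hat x$ for which MRCert-2 and MRCert-5 certify different labels.*

*Proof.* Choose four attackable pixels, no two hidden by one mask. Let $f$ return $b$ if all four are zero and $a$ otherwise. The all-ones image is 3-consistent, so MRCert-2 certifies $a$. MRCert-5 certifies $b$ by taking $T$ to be four masks that hide these pixels. ∎

The challenge is to determine how many such contradictions can coexist.

## 4 Methodology

### 4.1 Overview of ListCert

A **profile** is a nondecreasing integer function $\kappa$ with $\kappa(t)\ge2t$. It specifies the order of consistency required against $t$ patches.

A set $T\subseteq[n]$ is a **$\kappa$-witness** for $y$ at $\hat x$ if
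$$f(\hat x_S)=y\quad\text{for all }S\supseteq T\text{ with }|S|\le\kappa(|T|).$$
This is MRCert's indirect test, with the number of masks determined by the type $|T|$. Let $L_\kappa(\hat x)$ list the labels that have a witness, in increasing order of their smallest witness size. For the profile $\kappa(t)=2t+s$, we write $L_s$.

ListCert has the recovery function $g$ and the radius-$r$ certification function $C_r$ given by
$$g(\hat x):=L_0(\hat x),\qquad C_r(\hat x):=L_{2r}(\hat x).$$
The first entry of $g(\hat x)$ is $f(\hat x)$. The entries with witnesses of size at most $t$ need only mutants of order at most $2t$, so the list can be produced incrementally.

### 4.2 Budget-Free Label Recovery

Call a family of subsets of $[n]$ **$\kappa$-separated** if any two distinct members satisfy
$$|A\cup B|>\kappa(\min\{|A|,|B|\}).$$
Its members have distinct sizes, because $\kappa(t)\ge 2t$. Let $\Lambda_\kappa(n,N)$ be the largest size of such a family whose members have at most $N$ elements. Put $\Lambda_\kappa(n)=\Lambda_\kappa(n,n)$, and write $\Lambda_s$ when $\kappa(t)=2t+s$.

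Our **first insight** is that these families describe all conflicts between types. Witnesses for different labels cannot share a tested mutant, so they are separated. In particular, the ranking has no ties.

**Lemma 1 (Recovery with bounded rank).** *At most $\Lambda_\kappa(n,t)$ labels have a $\kappa$-witness of size at most $t$ at a given input. If $x$ is $\kappa(t)$-consistent and $\hat x\in\mathbb A^t(x)$, then $f(x)$ is one of these labels at $\hat x$.*

### 4.3 Post-deployment and Round-trip Certification

Each new patch adds at most one mask to a witness. This raises the order that the witness must pass by at most two.

**Theorem 1 (Certification of samples).** *For every covering mask set and all $t,r\ge0$:*

1. *If $y\in C_r(\hat x)$ has a witness of size $t$, then $y$ is among the first $\Lambda_0(n,t+r)$ entries of $g(z)$ for every $z\in\mathbb A^r(\hat x)$.*
2. *If $x$ is $(2t+2r)$-consistent, then $f(x)\in C_r(\hat x)$ for every $\hat x\in\mathbb A^t(x)$.*
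3. *$C_1(\hat x)$ consists exactly of the labels certified at $\hat x$ by MRCert-$N$ for some $N$.*

The case $t=r=1$ of part 2 is round-trip certification.

Conversely, every separated family can be realized by images. This gives a lower bound that does not depend on how a defender works.

**Theorem 2 (Optimality among all defenders).** *Fix a profile $\kappa$ and an integer $N\ge0$, and let $\ell=\min\{|\mathcal Y|,\Lambda_\kappa(\nu,N)\}$. There are a classifier $f$, an input $\hat x$, samples $x_1,\dots,x_\ell$ and integers $t_i\le N$ such that the labels $f(x_i)$ are distinct, $x_i$ is $\kappa(t_i)$-consistent, and $\hat x\in\mathbb A^{t_i}(x_i)$.*

Any ranking returned on $\hat x$ leaves one of these benign labels outside its first $\ell-1$ entries. Any randomized single-label defender returns one of them with probability at most $1/\ell$. Both statements hold with white-box access to $f$ and unlimited computation. With private pixels, they match Lemma 1 exactly.

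### 4.4 The Length of the List

Fix $s\ge0$ and put $\gamma=s+1$. For $|A|\le|B|$, separation under the profile $2t+s$ reads
$$|A\cap B|\le|B|-|A|-\gamma. \tag{1}$$
Sets of similar size must thus be almost disjoint, while sets of very different sizes may overlap heavily.

Our **second insight** is to order the sets by size and follow the reappearances of each mask. Among sets of size about $t$, a mask reappears after about $n/t$ steps on average. Condition (1) limits how many masks can reappear sooner. Balancing these two facts gives an upper bound.

**Lemma 2 (Few sets of similar size).** *Let $a>0$ and $\Delta\ge0$. In a family satisfying (1), the number of sets with size in $[a,a+\Delta]$ is at most*
$$\frac{3n}{a}+\Delta\left(\frac{9n^2}{8a^3}+\frac{3n}{2a^2}\right).$$

To attain this bound, the frequency of a return after $d$ steps must grow linearly in $d$ up to a cutoff. Second and later returns must also respect (1). The following process does both.

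**Lemma 3 (A process with linear repulsion).** *There is a stationary simple point process on $\mathbb R$ with intensity $3/2$ such that, for all bounded intervals $I,J$, the expected number of ordered pairs of distinct points in $I\times J$ is at most*
$$\frac32\int_I\int_J\min\{2|u-v|,\,4\}\,dv\,du .$$

Giving each mask an independent copy of this process yields a matching construction.

**Theorem 3 (Optimal list length).** *For fixed $s\ge0$, as $n\to\infty$ and uniformly in $N$,*
$$\Lambda_s(n,N)=\int_0^N\min\left\{\frac1{s+1},\frac{9n^2}{8t^3}\right\}dt+o(n^{2/3}).$$
*In particular,*
$$\Lambda_s(n)=\left(\frac{3^{5/3}}4+o(1)\right)\left(\frac n{s+1}\right)^{2/3}.$$

Appendix A contains the proofs. Appendices B and C treat sliding masks and abstaining classifiers.

## 5 Evaluation

Our evaluation is analytical and takes the worst case over base classifiers. In this section, the masks have private pixels and there are enough classes for Theorem 2.

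### RQ1: How ambiguous is an input without a budget?

By Theorem 1(3), Lemma 1 and Theorem 2, the largest number of labels certified at one input over all budgets is exactly
$$\Lambda_2(n)=\left(\tfrac34+o(1)\right)n^{2/3}.$$
Redesigning MRCert cannot lower this number. Suppose that, for each $N$, some defender certifies $f(x)$ throughout $\mathbb A^{N-1}(x)$ whenever $x$ is $2N$-consistent. On the input of Theorem 2, the defenders with $N=t_i+1$ certify $\Lambda_2(n)$ different labels.

For recovery alone, the shortest possible list has length $\Lambda_0(n)\approx1.56\,n^{2/3}$. A uniformly random entry of $g(\hat x)$ is therefore the benign label with probability at least $1/\Lambda_0(n)\approx0.64\,n^{-2/3}$, whenever $x$ is $2t$-consistent and $\hat x\in\mathbb A^t(x)$. Theorem 2 shows that this probability is optimal.

Drawing MRCert's budget from a fixed distribution guarantees only $O(1/n)$. To see this, take $1\le t<n/2$, let $x$ be the all-ones image, and let $\hat x$ have value $1/2$ at private pixels of $t$ masks. Let $f$ return $a$ exactly on the mutants of $x$ of order at most $2t$. MRCert-$N$ returns $a$ only through a set with $t\le|T|\le N$ and $|T|+N\le2t$, which forces $N=t$. Some such $t$ is drawn with probability $O(1/n)$.

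### RQ2: Can more masks remove the ambiguity?

Consecutive sizes in a $\kappa$-separated family satisfy $t_{i+1}\ge\kappa(t_i)-t_i+1$. Starting from $t_1=0$, disjoint sets attain equality for as long as they fit in $[n]$. Hence $\Lambda_\kappa(n)\to\infty$ for every fixed profile. For $\kappa(t)=3t$, the extremal sizes are $2^{i-1}-1$, which gives the third row below.

| Consistency required against $t$ patches | Shortest possible list |
|---|---|
| $2t$ | $(3^{5/3}/4+o(1))\,n^{2/3}$ |
| $2t+2$ | $(3/4+o(1))\,n^{2/3}$ |
| $3t$ | $\log_2n+O(1)$ |
| any fixed profile | unbounded as $n\to\infty$ |

### Summary and discussion

A constant number of extra masks changes only the leading constant. One extra mask per patch makes the list logarithmic.

These results have limits. A list certificate is weaker than a single-label certificate, and computing the entire list can take time exponential in $n$. For a small patch count $t$, the optimal rank is simply $t+1$; saturation begins only at about $n^{2/3}$ patches. We ran no experiments, and trained classifiers may produce much shorter lists than the worst case.

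## 6 Related Work

PatchCleanser [Xiang et al., 2022] introduced double masking and the shared-mutant argument used in Lemma 1. PatchCURE [Xiang et al., 2024] made this approach more efficient. Yatsura et al. [2023] proposed post-deployment certification for patches, and MRCert [Zhou et al., 2026] obtained it from type-specific masking. The guarantees of PatchCleanser, PatchCURE and MRCert all fix a patch budget.

Voting, as in derandomized smoothing [Levine and Feizi, 2020], needs no budget for prediction, but it relies on accuracy on heavily ablated images. IBCD [Yang et al., 2023] estimates the unknown size of one patch from an assumed upper bound. CostCert [Zhou et al., 2025] certifies top-$k$ predictions for voting defenders and notes that masking defenders offer only top-1 guarantees.

Replacing an ambiguous answer by a list is Elias's idea of list decoding [1957]. Lemma 2 is a double count in the spirit of the Plotkin bound [1960], restricted to consecutive appearances of an element. Tilted Sperner families [Leader and Long, 2014] also impose an asymmetric size condition on pairs of sets, but are exponentially large. We know of no earlier study of condition (1).

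## 7 Conclusion

Post-deployment certificates from different patch budgets can name up to $(3/4+o(1))n^{2/3}$ labels for one input. ListCert removes the budget by returning a ranked list. For masks with private pixels, no defender with the same recovery guarantee has a better worst-case rank.

## A Formal Proof

### Lemma 1

Let $T,T'$ be witnesses for $y,y'$ with $|T|\le|T'|$. If $|T\cup T'|\le\kappa(|T|)$, both witnesses test $\hat x_{T\cup T'}$, so $y=y'$. Smallest witnesses for distinct labels thus form a separated family. This proves the first claim.

For the second, take a set $T$ of at most $t$ masks that hide the patches. For $S\supseteq T$ we have $\hat x_S=x_S$. If also $|S|\le\kappa(|T|)\le\kappa(t)$, then $f(\hat x_S)=f(x)$. So $T$ is a witness for $f(x)$. ∎

### Theorem 1

(1) Let $T$ be the witness. Add at most $r$ masks that hide the differences between $z$ and $\hat x$, obtaining $T'$. If $S\supseteq T'$ and $|S|\le2|T'|$, then $z_S=\hat x_S$ and $|S|\le2t+2r$, so $f(z_S)=y$. Hence $y$ has a witness of size at most $t+r$ for $g(z)$, and Lemma 1 bounds its rank.

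(2) Apply Lemma 1 with $\kappa(t)=2t+2r$.

(3) MRCert-$N$ certifies $y$ through $T$ exactly when $N\ge|T|+1$ and all supersets of $T$ of size at most $|T|+N+1$ give $y$. This condition is weakest at $N=|T|+1$, where it is the witness condition for $C_1$. ∎

### Theorem 2

Choose $\nu$ attackable pixels, no two hidden by one mask. Take a $\kappa$-separated family $A_1,\dots,A_\ell$ of subsets of these pixels, with $t_i=|A_i|\le N$. Choose distinct values $v_1,\dots,v_\ell\in(0,1)$.

Let $\hat x$ be the all-ones image. Obtain $x_i$ by writing $v_i$ on the pixels of $A_i$. Then $\hat x\in\mathbb A^{t_i}(x_i)$.

Let $\mathcal M_i$ be the set of mutants of $x_i$ of order at most $\kappa(t_i)$, including $x_i$ itself. For $i\ne j$, the images $x_i$ and $x_j$ have different nonzero values at every pixel of $A_i\cup A_j$. If $(x_i)_S=(x_j)_{S'}$, then both $S$ and $S'$ hide all these pixels. Therefore
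$$\min\{|S|,|S'|\}\ge|A_i\cup A_j|>\min\{\kappa(t_i),\kappa(t_j)\}.$$
So the sets $\mathcal M_i$ are pairwise disjoint. Let $f$ take a different constant value on each of them. ∎

### Lemma 2

Let the sets be $A_1,\dots,A_\ell$, with sizes $t_1<\dots<t_\ell$ in $[a,a+\Delta]$. By (1) and telescoping,
$$\sum_i|A_i\cap A_{i+d}|\le\sum_i(t_{i+d}-t_i)\le d\Delta .$$

Fix an integer $R\ge1$. For an element of $[n]$, list the indices of the sets containing it. The gaps between consecutive indices sum to at most $\ell$, and each gap $d$ satisfies $1\le d/R+(1-d/R)_+$. So the number of sets containing the element is at most
$$1+\frac\ell R+\sum_{\text{gaps }d}\left(1-\frac dR\right)_+ .$$
A gap from $i$ to $i+d$ occurs for at most $|A_i\cap A_{i+d}|$ elements. Summing over all elements gives
$$\ell a\le n+\frac{n\ell}R+\Delta\sum_{d=1}^{R-1}d\left(1-\frac dR\right)=n+\frac{n\ell}R+\frac{\Delta(R^2-1)}6 .$$

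Take $R=\lceil3n/(2a)\rceil$. Then $a-n/R\ge a/3$ and $R^2-1\le9n^2/(4a^2)+3n/a$. Solving for $\ell$ gives the claim. ∎

### Lemma 3

We use Palm inversion and Campbell's formula in the following form [Baccelli and Brémaud, 2003, Chapter 1]. Let $(\xi_j)_{j\in\mathbb Z}$ be a stationary sequence of positive random variables with finite mean $\mu$, and put $X_j=\xi_1+\dots+\xi_j$. Then there is a stationary simple point process $\Pi$ of intensity $1/\mu$ such that, for all measurable $\varphi\ge0$,
$$\mathbb E\sum_{\substack{u,v\in\Pi\\u<v}}\varphi(u,v)=\frac1\mu\int_{\mathbb R}\sum_{j\ge1}\mathbb E\,\varphi(u,u+X_j)\,du .$$

Let $(\xi_j)$ be the stationary Markov chain whose consecutive pairs are uniform on the triangle
$$\{(a,b)\in[0,1]^2:a+b\ge1\}.$$
Each $\xi_j$ has density $2a$ on $[0,1]$, so $\mu=2/3$. Given $\xi_j$, the past and future are independent, and each neighbor of $\xi_j$ is uniform on $[1-\xi_j,1]$.

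Let $H$ be the sum of the densities of $X_1,X_2,\dots$. It suffices to prove $H(u)\le\min\{2u,4\}$ for almost every $u>0$.

*Case $0<u<1$.* Since $X_2\ge1$, only $X_1$ contributes, and $H(u)=2u$.

*Case $u=1+y$ with $0<y<1$.* Since $X_1\le1$ and $X_4\ge2$, only $X_2$ and $X_3$ contribute. The density of $X_2$ at $u$ is $2(1-y)$. Given $\xi_2=b$, we have $X_3\ge2-b$, and the conditional density of $X_3$ is at most $1/b$. So the density of $X_3$ at $u$ is at most $\int_{1-y}^1(2b/b)\,db=2y$. Hence $H(u)\le2$.

*Case $u\ge2$.* Conditioning on $\xi_2,\xi_3,\dots$ gives
$$H(u)=\mathbb E\left[\frac{\#\{j\ge1:\ u-(X_j-\xi_1)\in[1-\xi_2,1]\}}{\xi_2}\right].$$
Any three of the points $X_j-\xi_1$ span a length of at least 1, while $\xi_2<1$ almost surely. The numerator is therefore at most 2. Thus $H(u)\le2\,\mathbb E[1/\xi_2]=4$. ∎

### Theorem 3

Put $\psi(t)=\min\{1/\gamma,\,9n^2/(8t^3)\}$. Its two branches meet at $t_*=(9\gamma n^2/8)^{1/3}$, and
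$$\int_0^\infty\psi=\frac{3t_*}{2\gamma}=\frac{3^{5/3}}4\left(\frac n\gamma\right)^{2/3}.$$
Since $\int_n^\infty\psi=O(1)$, the second formula of the theorem follows from the first.

**Upper bound.** By (1), set sizes differ by at least $\gamma$. So at most $1+\int_0^{\min\{N,t_*\}}\psi$ sets have size at most $\min\{N,t_*\}$.

If $N>t_*$, put $\delta=n^{-1/6}$ and cut $[t_*,N]$ at the points $a_j=(1+\delta)^jt_*$. By Lemma 2, the piece $Q_j$ starting at $a_j$ contains at most
$$(1+\delta)^3\int_{Q_j}\psi+\frac{5n}{a_j}$$
sizes. The last terms sum to $O(n/(\delta t_*))=O(\sqrt n)$, and also $\delta\int_0^\infty\psi=O(\sqrt n)$. Hence
$$\Lambda_s(n,N)\le\int_0^N\psi+O(\sqrt n).$$

**Lower bound.** Fix $\varepsilon\in(0,1)$. Implicit constants below may depend on $\varepsilon$ and $\gamma$, but not on $N$.

*Step 1: the sizes.* Put $G(t)=(1+\varepsilon)^5/\psi(t)$. This function is nondecreasing and at least $\gamma$. Define
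$$\tau_1=\varepsilon n^{2/3},\qquad \tau_{i+1}=\tau_i+G(\tau_i),\qquad t_i=\lfloor\tau_i\rfloor .$$
Let $\ell$ be the number of indices with $\tau_i\le\min\{N,n^{2/3}/\varepsilon\}$. For these indices, $\tau_i=\Theta(n^{2/3})$ and $G(\tau_i)=O(1)$.

The integral of $\psi$ over each $[\tau_i,\tau_{i+1}]$ is at most $(1+\varepsilon)^5$. Its integral outside $[\varepsilon n^{2/3},n^{2/3}/\varepsilon]$ is at most $2\varepsilon n^{2/3}$. Therefore
$$(1+\varepsilon)^5\,\ell\ge\int_0^N\psi-2\varepsilon n^{2/3}. \tag{2}$$

*Step 2: random sets.* Take consecutive half-open intervals $I_1,\dots,I_\ell$ of lengths
$$\lambda_i=\frac{2(1+\varepsilon)\tau_i}{3n}=\Theta(n^{-1/3}).$$
Let $\Pi_1,\dots,\Pi_n$ be independent copies of the process in Lemma 3, and put
$$B_i=\{v\in[n]:\Pi_v\text{ has a point in }I_i\}.$$

For an integer $Z\ge0$ we have $\mathbf 1[Z\ge1]\ge Z-Z(Z-1)$. Lemma 3 therefore gives
$$\mathbb E|B_j|\ge n\left(\tfrac32\lambda_j-3\lambda_j^3\right)=(1+\varepsilon)\tau_j-O(1).$$
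For $j=i+d>i$, points of $I_i$ and $I_j$ are at most $(d+1)\lambda_j$ apart. Lemma 3 bounds $\mathbb E|B_i\cap B_j|$ by both $3n(d+1)\lambda_j^3$ and $6n\lambda_j^2$. That is,
$$\mathbb E|B_i\cap B_j|\le\min\left\{(d+1)(1+\varepsilon)^3\frac{8\tau_j^3}{9n^2},\ O(n^{1/3})\right\}. \tag{3}$$

Put $D=\lceil n^{1/4}\rceil$. Obtain $B_j'$ from $B_j$ by removing the elements of every $B_i$ with $0<j-i\le D$. The first term in (3) is $O(d)$, so
$$\mathbb E|B_j'|\ge(1+\varepsilon)\tau_j-O(\sqrt n).$$

*Step 3: concentration.* Membership of $v$ in these sets depends only on $\Pi_v$. So $|B_j'|$ and $|B_i\cap B_j|$ are binomial. We claim that each of the following statements fails with probability at most $\exp(-\Omega(n^{1/4}))$:

- (a) $|B_j'|\ge t_j$;
- (b) $|B_i\cap B_j|\le dG(\tau_i)-1-\gamma$, where $d=j-i>D$.

Statement (a) follows from the lower-tail Chernoff bound.

For (b) with $D<d\le\sqrt n$, we have $\tau_j=(1+o(1))\tau_i$ and $d+1=(1+o(1))d$. For large $n$, (3) then bounds the mean by $dG(\tau_i)/(1+\varepsilon)$. Since $dG(\tau_i)\ge n^{1/4}$, the upper-tail Chernoff bound gives the claim.

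For (b) with $d>\sqrt n$, the mean is $O(n^{1/3})$ and the threshold is at least $\sqrt n-1-\gamma$. The same bound applies.

There are $O(n^{4/3})$ statements, so for large $n$ some outcome satisfies them all.

*Step 4: separation.* In that outcome, choose $A_j\subseteq B_j'$ with $|A_j|=t_j$. Let $d=j-i>0$. If $d\le D$, then $A_i\cap A_j=\emptyset$ and $t_j-t_i\ge\gamma$. If $d>D$, then $t_j-t_i\ge dG(\tau_i)-1$, so (b) gives $|A_i\cap A_j|\le t_j-t_i-\gamma$.

Thus (1) holds for every pair, and $\Lambda_s(n,N)\ge\ell$. Since $\varepsilon$ is arbitrary, (2) completes the proof. ∎

## B Extension to Sliding Masks of Any Stride

Heavily overlapping masks have no private pixels. Consider $p\times p$ patches anywhere in a $W\times W$ image. The masks are either full-height columns of width $m$ (write $d=1$) or $m\times m$ squares ($d=2$). Following Xiang et al. [2022], their offsets are multiples of the stride $\sigma=m-p+1$. We assume that $\sigma$ divides $W-m$, so $n=((W-m)/\sigma+1)^d$.

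**Theorem 4 (Sliding masks).** *Fix $s\ge0$ and assume there are enough classes. Consider defenders whose list contains $f(x)$ throughout $\mathbb A^t(x)$, for every $t$ and every $(2t+s)$-consistent $x$. Their optimal worst-case list length is*
$$\Theta\left(\min\{n^{2/3},\,(W/m)^d\}\right),$$
*and $L_s$ attains it. The implicit constants depend only on $s$.*

*Proof.* **Upper bound.** Lemma 1 and Theorem 3 give $O(n^{2/3})$.

For the other term, take in each direction the offsets divisible by $\sigma\lfloor m/\sigma\rfloor\in[m/2,m]$, together with the last offset. This gives $K\le(2W/m)^d$ masks that hide the whole image. Every witness of size at least $K$ therefore tests the all-zero image, so all such witnesses have the same label. Smaller witnesses contribute at most one label per size. Hence $|L_s(\hat x)|\le K+1$.

**Lower bound.** We may assume $W\ge4m$. Take $J=\lfloor W/(4m)\rfloor^d$ disjoint cells of side $4m$ on a grid. In each cell choose $b=\lfloor m/\sigma\rfloor^d$ *candidate* patches, with distinct offsets in the $d$ sliding directions. Each coordinate of an offset is a multiple of $\sigma$ among the first $m$ positions of the cell. Then
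$$Jb\ge\left(\frac W{16\sigma}\right)^d\ge\frac n{256}.$$

No mask contains two candidates, and no mask meets candidates of two cells. So hiding a set of candidates with at most two per cell takes at least as many masks as the set has members. The proof of Theorem 2, with candidates in place of pixels, therefore applies to any separated family whose sets have at most one candidate per cell.

To build such a family, let $q$ be prime and take the ground set
$$\{0,1\}\times\mathbb F_q\times[\gamma q]\times\mathbb F_q.$$
For $0\le a,c<q$, let $A_{aq+c}$ consist of any $\gamma(aq+c)$ elements of
$$\{(a\bmod2,\ u,\ v,\ au+c):u\in\mathbb F_q,\ v\in[\gamma q]\}.$$
Sets with equal or adjacent values of $a$ are disjoint. Any other two share at most $\gamma q$ elements and differ in size by at least $\gamma(q+1)$. So these $q^2$ sets satisfy (1).

Group the ground elements by their first three coordinates. There are $2\gamma q^2$ groups of $q$ elements, and each set meets each group at most once. Give each group $\lceil q/b\rceil$ cells of its own, and map its elements to distinct candidates in those cells. There are enough cells if
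$$q^2\le\frac J{4\gamma}\quad\text{and}\quad q^3\le\frac{Jb}{4\gamma}.$$
By Bertrand's postulate, the largest such prime satisfies $q^2=\Omega(\min\{J,n^{2/3}\})$. If no prime qualifies, this minimum is bounded and the claim is trivial. ∎

## C Extension to Abstaining Classifiers

The ambiguity in Theorem 2 comes from high-order mutants that receive wrong labels. It disappears on samples where the classifier abstains on such mutants. Abstention on mutants has been used before for certified detection [Xiang and Mittal, 2021].

Allow $f$ to return $\bot$. Call a witness $T$ for $y\ne\bot$ *uncontradicted* if $f(\hat x_S)\in\{y,\bot\}$ for every $S\supseteq T$.

**Property 2 (One label suffices without wrong mutants).** *Restrict $g$ and $C_r$ to uncontradicted witnesses. Then $g(\hat x)$ has at most one entry, and Theorem 1(1) still holds. Theorem 1(2) holds for every $x$ with $f(x)\ne\bot$ whose mutants all receive $f(x)$ or $\bot$.*

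*Proof.* Let $T,T'$ be uncontradicted witnesses for $y,y'$ with $|T|\le|T'|$. Since $|T\cup T'|\le2|T'|$, we have $f(\hat x_{T\cup T'})=y'\ne\bot$. Since $T$ is uncontradicted, $y'=y$.

In the proof of Theorem 1(1), every superset of the new witness gives the same mutant as at $\hat x$. In the proof of part 2, every superset of the witness gives a mutant of $x$. So both witnesses are uncontradicted. ∎
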